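# Attacking Protected Elections with Few Candidates: A Dichotomy for Unary Vote Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the optimal attack and optimal defense problems for a fixed number $m$ of candidates, under every scoring rule with rational scores and under the Condorcet rule. In the attack problem, an attacker removes at most $k_a$ voter groups and a defender then restores at most $k_d$ of them. The attacker wants the outcome to change whatever the defender does. Dey, Misra, Nath, and Shakya proved this problem coNP-hard for three candidates, using exponentially many voters and unbounded $k_d$. They also proved it W[1]-hard for the parameter $(k_a,k_d)$, using unboundedly many candidates.

We show that it is NP-complete, and W[1]-hard parameterized by $k_a$, already when $m=3$, $k_d=3$, and vote counts are written in unary. More generally, for unary counts and all fixed $m\ge3$ and $k_d$, the problem is in P if $k_d\le1$ or $(m,k_d)=(3,2)$, and is W[1]-hard otherwise. Every hard case except possibly $(4,2)$ is NP-complete. With binary counts and $k_d$ in the input, the three-candidate problem is $\Sigma_2^p$-complete. In contrast, the defense problem is in P for unary counts and fixed $m$. For the Condorcet rule, this last result and the algorithm for $(3,2)$ assume that the input election has a Condorcet winner.

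## 1 Introduction

Election control asks whether an outside agent can change the result of an election by a limited change to its structure, such as discarding the ballots of a few polling stations. Bartholdi et al. [1] proposed computational hardness as an obstacle to such agents. That obstacle is most convincing when it does not depend on very many candidates or on exponentially large electorates.

Yin et al. [14] added a defender, who protects some voter groups before the attacker deletes others. This is the Optimal Defense problem. Dey et al. [7] introduced the Optimal Attack problem, in which the attacker moves first. For every scoring rule and the Condorcet rule, they showed that three candidates make Optimal Defense NP-hard and Optimal Attack coNP-hard. These reductions need binary vote counts and an unbounded defender's resource $k_d$. Their W[1]-hardness proofs for Optimal Attack use few voters, but both $m$ and $k_d$ are unbounded.

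Results in neighboring models have similar limitations. Elkind et al. [8] study an attacker who alters ballots and a defender who recounts them. Their hardness results, which include $\Sigma_2^p$-completeness for weighted plurality over districts, use either binary numbers or unboundedly many candidates. The W-hardness results of Gowda et al. [10] for that model use unboundedly many candidates. Chen et al. [5] show that protection against bribery is $\Sigma_2^p$-complete for two candidates when voters have weights and prices.

Outside voting, Caprara et al. [4] show that knapsack interdiction is $\Sigma_2^p$-complete in binary and NP-complete in unary. We borrow from them the idea of encoding edges by numbers with distinct pairwise sums. To our knowledge, the complexity of Optimal Attack with fixed $m$ and unary counts was open.

| | $k_d\le1$ | $k_d=2$ | $k_d\ge3$ |
|---|---|---|---|
| $m=3$ | P [Thm. 22] | P$^\dagger$ [Thm. 22] | NP-complete, W[1]-hard [Thms. 8, 18] |
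| $m=4$ | P [Thm. 22] | W[1]-hard [Thm. 20] | NP-complete, W[1]-hard [Thms. 8, 18] |
| $m\ge5$ | P [Thm. 22] | NP-complete, W[1]-hard [Thms. 11, 20] | NP-complete, W[1]-hard [Thms. 8, 18] |

**Table 1.** Optimal Attack with unary counts and fixed $m$ and $k_d$. W[1]-hardness refers to the parameter $k_a$. $^\dagger$For the Condorcet rule, the input election is assumed to have a Condorcet winner.

**Contribution:** Our main result is the classification in Table 1. It holds for every scoring rule with rational scores and for the Condorcet rule, and all the hard instances have a unique winner. In particular, the intractability found in [7] survives three simultaneous restrictions: three candidates, unary counts, and $k_d=3$. In this setting NP-hardness holds even if the attacker may attack any number of groups. Under the Exponential Time Hypothesis (ETH), the exponent of exhaustive search over attacks is optimal up to a factor of order $\log k_a$.

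The difficulty is that the amount the defender must recover depends on the total removed by the attacker. We add a constant number of *guard* groups that force the attacker to remove a prescribed total. After that, the defender's winning replies form a fixed hypergraph, which we can design.

For three candidates and binary counts, we show that Optimal Attack is NP-complete for every fixed $k_d\ge1$, and $\Sigma_2^p$-complete when $k_d$ is part of the input.

We also determine how far the three-candidate hardness of Optimal Defense extends. For scoring rules, and for the Condorcet rule when a Condorcet winner exists, the problem is in P for unary counts and fixed $m$. In the same cases, with three candidates and binary counts, a defense within one group of the optimum can be found in polynomial time. For the Condorcet rule without a Condorcet winner, the three-candidate problem is $\Sigma_2^p$-complete in binary and NP-complete in unary.

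## 2 Preliminaries

A vote is a linear order over a set $\mathcal C$ of $m$ candidates. The number $m\ge3$ and the voting rule are fixed throughout. The *outcome* of an election is its set of winners.

**Scoring Rule:** Such a rule is given by rationals $\alpha_1\ge\dots\ge\alpha_m$ with $\alpha_1>\alpha_m$. Each vote awards $\alpha_t$ points to its $t$-th candidate, and the candidates with the most points win.

**Condorcet Voting Rule:** Let $\mathcal D(x,y)$ be the number of votes preferring $x$ to $y$ minus the number preferring $y$ to $x$. If $\mathcal D(x,y)>0$ for all $y\ne x$, then $x$ is the Condorcet winner and the outcome is $\{x\}$. If there is no such $x$, the outcome is $\mathcal C$, as in [7].

Unless a rule is named, each statement applies to all of these rules. An instance of either problem below consists of $n$ voter groups, which are nonempty multisets of votes, and integers $k_a,k_d\ge0$.

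**Definition 1 (Optimal Defense).** Is there a set $D$ of at most $k_d$ groups such that no deletion of at most $k_a$ groups outside $D$ changes the outcome?

**Definition 2 (Optimal Attack).** Is there a set $I$ of at most $k_a$ groups such that deleting $I\setminus R$ changes the outcome for every $R\subseteq I$ with $|R|\le k_d$?

We call such sets $D$ and $I$ *successful*. We say that the defender *restores* $R$, and that $R$ *foils* $I$ if deleting $I\setminus R$ keeps the outcome.

**Encoding of the Input Instance:** The *tally* of a set of groups records how often each of the $m!$ possible votes occurs in it. Each group is given by its tally, written either in binary, as in [7], or in unary. The unary encoding amounts to listing the ballots.

**Observation 3.** *Both problems are in $\Sigma_2^p$, and Optimal Attack is in NP for fixed $k_d$. In unary, the pairs (size, tally) attained by the subsets of a given set of groups can be listed in polynomial time, and both problems are in NP.*

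*Proof.* The first sentence follows from the definitions. With $N$ voters there are at most $(N+1)^{m!}$ tallies, so the pairs can be listed by dynamic programming, adding one group at a time. This list suffices to verify a proposed attack or defense. ∎

**Margin Vectors:** Vector inequalities are coordinatewise, and $x>0$ means that all coordinates are positive. We write $e_j$ for a unit vector, $\mathbf 1$ for the all-ones vector, $\|x\|$ for the maximum norm, and $\sigma(x)$ for the sum of the coordinates. Given vectors $a(i)$, we put $a(S)=\sum_{i\in S}a(i)$ and denote its $j$-th coordinate by $a_j(S)$.

Name the candidates $p,q_1,\dots,q_{m-1}$. The $j$-th coordinate of the *margin vector* $a(i)$ of group $i$ is the score of $p$ minus that of $q_j$ in this group. For the Condorcet rule it is $\mathcal D(p,q_j)$. In both cases, a set $S$ of surviving groups has outcome $\{p\}$ exactly when $a(S)>0$. The following is standard; compare [7, Lemma 8] and [13].

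**Lemma 4.** *There is a constant $\gamma>0$ such that, for every $x\in\mathbb Z^{m-1}$, one can efficiently construct a group with margin vector $\gamma x$ and $O(1+\|x\|)$ votes. For the Condorcet rule, all pairs $q_j,q_{j'}$ tie in this group.*

*Proof.* Let $U$ contain every vote once, so that all candidates tie in $U$. It suffices to realize $\pm\gamma e_j$, since we can then add copies of these profiles to $U$.

For a scoring rule, choose $t$ with $\delta=\alpha_t-\alpha_{t+1}>0$. Swapping positions $t$ and $t+1$ in a suitable vote of $U$ transfers $\delta$ points between any two chosen candidates. Using $m-1$ copies of $U$, transfer $\delta$ points from $q_j$ to each other candidate. This gives $m\delta e_j$, and the reverse transfers give $-m\delta e_j$.

For the Condorcet rule, the votes $y\succ y'\succ z_1\succ\dots\succ z_{m-2}$ and $z_{m-2}\succ\dots\succ z_1\succ y\succ y'$ give $\mathcal D(y,y')=2$ and tie all other pairs. Take $\{y,y'\}=\{p,q_j\}$. ∎

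In reductions we therefore specify groups by integer vectors and omit $\gamma$.

**Parameterized complexity:** We use the standard notions of FPT, W[1], parameterized reduction, and ETH; see [6]. A W[1]-hard problem has no polynomial time algorithm unless FPT = W[1]. The NP-complete problems that we use are listed in [9].

## 3 Classical Complexity Results

We first introduce an intermediate problem in which the total of the selected vectors is prescribed. The dimension $d\ge2$ and the integer $h\ge1$ are constants.

**Definition 5 ($h$-Selection).** The input consists of vectors $b(i)\in\mathbb Z^d$ for $i\in V$, vectors $T,\theta\in\mathbb Z^d$, and an integer $k\ge0$, satisfying:

- (S1) $\sigma(b(i))\ge0$ for every $i\in V$;
- (S2) $\sigma(T)=\max\{\sigma(b(J)):J\subseteq V,\ |J|\le k\}$;
- (S3) $\sigma(\theta)>d$.

A *conflict* is a set $R\subseteq V$ with $|R|\le h$ and $b(R)\ge\theta$. Is there a set $J\subseteq V$ with $|J|\le k$ and $b(J)=T$ that contains no conflict?

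**Lemma 6.** *Fix $m\ge d+1$ and $k_d\ge h$. In binary, $h$-Selection in dimension $d$ reduces in polynomial time to Optimal Attack with $m$ candidates, defender's resource $k_d$, and a unique winner. For a constant $C$, the instance produced has $k_a=k+C$ and $n=|V|+1+C$. Its number of voters is polynomial in $|V|$ and the largest norm of an input vector.*

*Proof.* We first show how to raise $h$ by one. Take an integer $M>\|T\|+\|\theta\|+\sum_i\|b(i)\|$. Add a new vector $M\mathbf 1$, add $M\mathbf 1$ to both $T$ and $\theta$, and increase $k$ by one. Conditions (S1)–(S3) persist. Every solution and every conflict of the new instance contains the new vector, so the two instances are equivalent. We may therefore assume $h=k_d$. We may also assume $m=d+1$, because repeating a coordinate of all margin vectors does not affect the condition $a(S)>0$.

We create the following groups.

- Each $i\in V$ gives a group with vector $b(i)$.
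- Group $0$ has vector $b(0)=T-\theta+\mathbf 1-b(V)$. Put $V_0=V\cup\{0\}$.
- For $j=1,\dots,d$ in turn, let $N_j$ be the sum of the norms of all vectors created so far, and let $B_j=N_j+\|\theta\|+2$. Create a set $\Gamma_j$ of $h+1$ *guards*. It has $h$ *plain* guards, with $B_j$ in coordinate $j$ and $-B_j$ elsewhere. It also has one *key*, with $\theta_j-1-(h-1)B_j$ in coordinate $j$ and $(h+1)B_j$ elsewhere.

Let $\Gamma=\bigcup_j\Gamma_j$ and $k_a=k+d(h+1)$. The size bounds hold because $d$ and $h$ are constants. We prove equivalence in three steps.

*Step 1: a successful attack contains $\Gamma$.* Every coordinate of $a(\Gamma_j)$ is at least $B_j-\|\theta\|-1>N_j$. Hence $p$ wins uniquely whenever all of $\Gamma_j$ survives and no guard of a higher index survives. The case $j=d$ shows that $p$ is the original winner. If an attack $I$ misses a guard, take the largest $j$ with $\Gamma_j\not\subseteq I$. Then $I\cap\Gamma_j$ has at most $h$ members and foils $I$.

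*Step 2: the rest of a successful attack has total $T$.* Write the attack as $J\cup\Gamma$ with $J\subseteq V_0$ and $|J|\le k$. Before any restoration, the survivors have margin vector
$$b(V_0\setminus J)=T-b(J)+\mathbf 1-\theta. \tag{1}$$
The key of $\Gamma_j$ and $h-1$ of its plain guards sum to $\theta_j-1$ in coordinate $j$ and to $2B_j$ elsewhere. Restoring them makes coordinate $j$ equal to $T_j-b_j(J)$, and makes every other coordinate at least $2B_j-N_1>0$. Since this reply must fail for every $j$, we get $b(J)\ge T$.

Conditions (S1)–(S3) give $\sigma(b(0))<0$. By (S2), therefore, $\sigma(b(J))\le\sigma(T)$, with strict inequality if $0\in J$. It follows that $J\subseteq V$ and $b(J)=T$.

*Step 3: if $J\subseteq V$ and $b(J)=T$, the replies that foil $J\cup\Gamma$ are exactly the conflicts in $J$.* By (1), a reply $R$ foils the attack exactly when $a(R)\ge\theta$. It remains to rule out replies containing a guard. Let $j$ be the largest index with $R\cap\Gamma_j\ne\emptyset$.

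- If $R$ omits the key of $\Gamma_j$, every coordinate of $a(R)$ other than $j$ is at most $N_j-B_j<-\|\theta\|$.
- If $R$ contains this key and $h-1$ plain guards of $\Gamma_j$, it contains nothing else. Then $a_j(R)=\theta_j-1$.
- If $R$ contains this key and fewer plain guards of $\Gamma_j$, then $a_j(R)\le\theta_j-1-B_j+N_j<\theta_j$.

Thus the successful attacks are precisely the sets $J\cup\Gamma$ for which $J$ solves the $h$-Selection instance. ∎

To encode a graph on the vertex set $[\nu]$, put
$$s_v=v+2\nu v^2,\qquad F=\sum_{v\in[\nu]}s_v,\qquad Z=2F+1,\qquad z_v=Z+s_v.$$
These numbers are polynomial in $\nu$, and $Z<z_v<3Z/2$.

**Observation 7.** *For $u\ne v$, the sum $s_u+s_v$ determines $\{u,v\}$, and so does $z_u+z_v$.*

Indeed, division of $s_u+s_v$ by $2\nu$ has remainder $u+v$ and quotient $u^2+v^2$. We can now prove hardness for three candidates.

**Theorem 8.** *For all fixed $m\ge3$ and $k_d\ge3$, Optimal Attack in unary is NP-complete, even if $k_a=n$.*

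*Proof.* Membership follows from Observation 3. We reduce from Independent Set, with a graph on $[\nu]$ and required size $\kappa$. Construct an instance of 3-Selection in dimension 2 with the following vectors.

- Each vertex $v$ gives $(z_v,-z_v)$.
- Each edge $uv$ gives $(2-z_u-z_v,\ 2+z_u+z_v)$.
- There are $F$ fillers, each equal to $(1,-1)$.

Let $T$ be the sum of all edge vectors plus $(\kappa Z+F)(1,-1)$. Let $\theta=(2,2)$, and let $k$ be one more than the number of vectors. Edge vectors have coordinate sum 4 and all other vectors have coordinate sum 0, so (S1)–(S3) hold.

A set with total $T$ contains every edge vector, by its coordinate sum. If it contains $j$ vertex vectors, then $jZ+r=\kappa Z+F$ for some $0\le r\le2F$, which forces $j=\kappa$. Conversely, any $\kappa$ vertex vectors together with all edge vectors can be completed to total $T$ by fillers.

We next determine the conflicts. A conflict contains an edge vector, since $\sigma(\theta)=4$. With two or more edge vectors, its first coordinate would be at most $2(2-2Z)+Z+F<2$. So it contains exactly one, say for $uv$, and its sum equals $\theta$. The first coordinates of its other members add up to $z_u+z_v>2Z$. This requires two vertex vectors, and by Observation 7 they belong to $u$ and $v$. Conversely, every triple $\{u,v,uv\}$ is a conflict.

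Hence a solution exists exactly when the graph has an independent set of size $\kappa$. Lemma 6 gives an equivalent election with polynomially many voters and $k_a=n$. ∎

Our other unary reductions prescribe how many vectors of each kind are selected.

**Definition 9 ($h$-Class Selection).** The input consists of vectors $u(i)\in\mathbb Z^d$ with $\sigma(u(i))=0$, partitioned into classes $V_1,\dots,V_c$. It also includes quotas $0\le k_r\le|V_r|$ with $k=\sum_r k_r\ge1$, and vectors $T,\theta\in\mathbb Z^d$ with $\sigma(T)=0$. Here a *conflict* is a set of exactly $h$ vectors with sum at least $\theta$. Can one select exactly $k_r$ vectors from each $V_r$, with total $T$ and without a conflict?

**Lemma 10.** *In binary, $h$-Class Selection reduces in polynomial time to $h$-Selection with the same $d$, the same $k$, and the same number of vectors. The new entries are polynomially bounded in $(k+1)^c$ and the largest norm of an input vector.*

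*Proof.* Put $w_r=(k+1)^{r-1}$, $Y=2(k+1)^c$, and $M=Y(\|\theta\|+1)$. Define
$$b(i)=Yu(i)+w_r(e_1-e_2)+M\mathbf 1\quad\text{for } i\in V_r,$$
$$T'=YT+\Big(\sum_r k_rw_r\Big)(e_1-e_2)+kM\mathbf 1,\qquad \theta'=Y\theta+(hM-Y/2)\mathbf 1.$$
We have $\sigma(b(i))=dM$, $\sigma(T')=kdM$, and $\sigma(\theta')\ge d\big((h-1)M+Y/2\big)$. So (S1)–(S3) hold, and no set of fewer than $h$ vectors is a conflict.

Let $|J|\le k$. The weights $w_r$ of the members of $J$ add up to less than $Y/2$. If $b(J)=T'$, reducing the first coordinate modulo $Y$ shows that they add up to $\sum_r k_rw_r$. Comparing digits in base $k+1$ shows that $J$ meets every quota exactly, and then $u(J)=T$. Conversely, the quotas and $u(J)=T$ give $b(J)=T'$.

Finally, let $R\subseteq J$ have $h$ members. Then $b(R)-\theta'$ equals $Y(u(R)-\theta)$ plus a vector whose entries lie strictly between $0$ and $Y$. Hence $b(R)\ge\theta'$ exactly when $u(R)\ge\theta$. ∎

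**Theorem 11.** *For every fixed $m\ge5$ and $k_d=2$, Optimal Attack in unary is NP-complete.*

*Proof.* We reduce from Balanced Complete Bipartite Subgraph. Given a bipartite graph whose sides are copies of $[\nu]$, it asks for a subgraph $K_{\kappa,\kappa}$. We may assume that $\kappa\le\nu$ and that there are at least $\kappa^2$ edges.

Write $\phi(x,y)=(x,-x,y,-y)$ and $\eta=\nu(1,1,-1,-1)$. Construct an instance of 2-Class Selection in dimension 4 with four classes.

- Each edge $uv$ gives $\phi(u-3\nu,v)$. The quota is $\kappa^2$.
- Each left vertex $u$ gives $\phi(3\nu-u,0)-\eta$. The quota is $\nu-\kappa$.
- Each right vertex $v$ gives $\phi(3\nu,-v)+\eta$. The quota is $\nu-\kappa$.
- Each pair of integers $x,y\in[-\nu^3,\nu^3]$ gives a filler $\phi(\nu^3+5\nu+x,y)$. The quota is 1.

Let $\theta=-\nu\mathbf 1$ and $T=\phi\big(\nu^3+5\nu+3\nu(2\nu-2\kappa-\kappa^2),0\big)$. Every selection meeting the first three quotas can be completed to total $T$ by one filler.

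Two edge vectors sum to less than $-\nu$ in the first coordinate. Two vertex vectors, or a filler and any other vector, sum to less than $-\nu$ in the second coordinate. None of these pairs is a conflict. For an edge $uv$ and a left vertex $u'$, the sum minus $\theta$ is
$$(u-u',\ u'-u,\ 2\nu+v,\ 2\nu-v),$$
so they conflict exactly when $u=u'$. Likewise, $uv$ and a right vertex $v'$ conflict exactly when $v=v'$.

A solution therefore amounts to $\kappa^2$ edges between the $\kappa$ unselected left vertices and the $\kappa$ unselected right vertices. Since $c=4$, Lemmas 10 and 6 produce polynomially many voters. Observation 3 gives membership. ∎

We turn to binary counts, where a single restoration already causes hardness.

**Corollary 12.** *For three candidates and every fixed $k_d\ge1$, Optimal Attack in binary is NP-complete, even if $k_a=n$.*

*Proof.* Given a Subset Sum instance $(w_i)_{i\in V}$ with target $t$, take $b(i)=(w_i,-w_i)$, $T=(t,-t)$, $\theta=(2,2)$, and $k=|V|+1$. This instance of 1-Selection has no conflicts. Apply Lemma 6 and Observation 3. ∎

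For unbounded $k_d$ we use the following problem, which is $\Sigma_2^p$-complete [2].

**Definition 13 (Generalized Subset Sum).** Given integers $u_1,\dots,u_s,v_1,\dots,v_r,t$, is there $X\subseteq[s]$ such that $\sum_{i\in X}u_i+\sum_{j\in Y}v_j\ne t$ for all $Y\subseteq[r]$?

**Theorem 14.** *For three candidates and $k_d$ in the input, Optimal Attack in binary is $\Sigma_2^p$-complete, even if $k_a=n$.*

*Proof.* Membership follows from Observation 3. Take an instance of Generalized Subset Sum with $r\ge1$, and put $v_{r+1}=\dots=v_{2r}=0$. We may now let $Y$ range over the $r$-element subsets of $[2r]$. Let $M=1+|t|+\sum_i|u_i|+\sum_j|v_j|$. Set $k_d=r$ and $k_a=n$, and create the following groups.

- Each $i\in[s]$ gives a *light* group $(u_i,-u_i)$.
- Each $j\in[2r]$ gives a *heavy* group $(M+v_j,M-v_j)$.
- Group $0$ makes the overall total $(rM+1+t,\ rM+1-t)$.

The total is positive. Group $0$ has a nonpositive vector, so deleting it never hurts $p$.

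Suppose that exactly the light groups $X$ and the heavy groups $Y$ are deleted, and put $z=\sum_{i\in X}u_i+\sum_{j\in Y}v_j$. Then $p$ wins uniquely exactly when $|z-t|\le(r-|Y|)M$. Since $|z-t|<M$, this means that either $|Y|<r$, or $|Y|=r$ and $z=t$.

In the forward direction, let $X$ witness a Yes instance, and attack $X$ together with all heavy groups. At least $r$ heavy groups stay deleted. If exactly $r$ do, no light group was restored, so $z\ne t$. The attack is successful.

In the other direction, consider a No instance and any attack. If the attack misses a heavy group, the defender can leave fewer than $r$ heavy groups deleted. Otherwise, let $X$ be its light part and choose an $r$-element set $Y$ with $z=t$. Restoring the other $r$ heavy groups foils the attack. ∎

The defense problem reaches the same level when the outcome to be preserved is the absence of a Condorcet winner. We use a result of Grüne and Wulf [11, Theorem 6]. Given integers $w_1,\dots,w_\nu,t,\kappa$, it is $\Sigma_2^p$-complete to decide whether some set of at most $\kappa$ indices meets every set $S$ with $\sum_{i\in S}w_i=t$. We may assume $t\ne0$, because the empty set cannot be met.

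**Theorem 15.** *For the Condorcet rule and three-candidate elections without a Condorcet winner, Optimal Defense is*

1. *$\Sigma_2^p$-complete in binary, even if $k_a=n$;*
2. *coNP-hard in binary, even if $k_d=0$;*
3. *NP-complete in unary, even if $k_a=3$.*

*Proof.* The upper bounds follow from Observation 3. Given numbers $w_i$ and $t\ne0$, create groups $(w_i,-w_i)$ and a group $0$ that makes the total $(1+t,1-t)$. By Lemma 4, $q_1$ and $q_2$ tie in every group, so only $p$ can ever be a Condorcet winner. Initially it is not.

If group $0$ is deleted, the surviving margins have coordinate sum zero and the outcome is unchanged. Deleting a set $S$ of other groups makes both margins positive exactly when $\sum_{i\in S}w_i=t$. With $k_a=n$, the first claim follows from [11] by taking $k_d=\kappa$. The second follows from Subset Sum.

For the third claim, take a Vertex Cover instance with a graph on $[\nu]$ and bound $k_d$. Use $t=10Z$, a number $z_v$ for each vertex, and a number $t-z_u-z_v$ for each edge. Edge numbers lie between $7Z$ and $8Z$. So a set of at most three numbers with sum $t$ consists of one edge number and two vertex numbers. By Observation 7, these sets are exactly the triples $\{u,v,uv\}$.

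A defense is successful exactly when it meets all these triples. A defended edge can be replaced by an endpoint, so the two instances are equivalent. ∎

Consequently, for the Condorcet rule, the NP membership in [7, Theorem 11] and the algorithm in [7, Theorem 28] should be read with the assumption that a Condorcet winner exists.

## 4 W-Hardness Results

We now take $k_a$ as the parameter and keep $m$ and $k_d$ fixed. In both reductions every quota is 1, so the factor $(k+1)^c$ in Lemma 10 depends only on the parameter.

**Definition 16 (Partitioned Subgraph Isomorphism).** The input consists of graphs $H$ and $G$, where $H$ has no isolated vertices, and a partition of the vertices of $G$ into sets $U_i$ indexed by the vertices of $H$. Can one choose $v_i\in U_i$ so that $v_iv_j\in E(G)$ for every $ij\in E(H)$?

**Theorem 17 ([6, 12]).** *Partitioned Subgraph Isomorphism is W[1]-hard parameterized by $\ell=|E(H)|$. Under ETH, it has no algorithm with running time $f(\ell)\,|V(G)|^{o(\ell/\log\ell)}$ for any computable $f$.*

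**Theorem 18.** *For all fixed $m\ge3$ and $k_d\ge3$, Optimal Attack in unary is W[1]-hard parameterized by $k_a$. Under ETH, it has no algorithm with running time $f(k_a)\,N^{o(k_a/\log k_a)}$ for any computable $f$, where $N$ is the number of voters.*

*Proof.* Take an instance of Partitioned Subgraph Isomorphism with $V(G)=[\nu]$, and number the vertices of $H$ by $1,2,\dots$. We construct an instance of 3-Class Selection in dimension 2.

There is a class $(o,\varepsilon)$ for each vertex or edge $o$ of $H$ and each $\varepsilon\in\{1,-1,0\}$. Each class has a *label* $\lambda$ and a set of *values*.

- For a vertex $i$, the labels are $\lambda(i,1)=7^{2i}$, $\lambda(i,-1)=7^{2i+1}$, and $\lambda(i,0)=-7^{2i}-7^{2i+1}$. The values of $(i,\varepsilon)$ are $\varepsilon s_v$ for $v\in U_i$.
- For an edge $ij$, the label is $\lambda(ij,\varepsilon)=-\lambda(i,\varepsilon)-\lambda(j,\varepsilon)$. The values are $-\varepsilon(s_u+s_v)$ for the edges $uv$ between $U_i$ and $U_j$.

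If a class has no value, we have a No instance. Otherwise let $Q=2s_\nu$, which bounds all values in absolute value. A value $x$ in a class with label $\lambda$ gives the vector $(7Q\lambda+x)(1,-1)$. Set $T=(0,0)$ and $\theta=(1,-3Q)$.

Three vectors conflict exactly when their first coordinates sum to a number in $[1,3Q]$. If their labels have a nonzero sum, this number has absolute value at least $4Q$. Therefore three vectors conflict exactly when their labels sum to zero and their values have a positive sum.

In the forward direction, let $(v_i)$ be a solution. Select $\varepsilon s_{v_i}$ in class $(i,\varepsilon)$ and $-\varepsilon(s_{v_i}+s_{v_j})$ in class $(ij,\varepsilon)$. For each $o$ the three selected vectors sum to zero, so the total is $T$.

Every label is a combination of powers of 7 with coefficients in $\{-1,0,1\}$. The selected value is obtained from this combination by substituting $s_{v_i}$ for $7^{2i}$ and $-s_{v_i}$ for $7^{2i+1}$. A sum of three labels has coefficients in $[-3,3]$, so it vanishes only if all its coefficients vanish. In that case the three selected values also sum to zero. Hence there is no conflict.

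In the other direction, let $x(o,\varepsilon)$ be the values in a solution. The three labels belonging to $o$ sum to zero and $x(o,0)=0$, so $x(o,1)+x(o,-1)\le0$. Since the total is zero, all these inequalities are tight. Thus $x(o,-1)=-x(o,1)$.

For every edge $ij$ and $\varepsilon=\pm1$, the absence of conflicts also gives
$$x(i,\varepsilon)+x(j,\varepsilon)+x(ij,\varepsilon)\le0.$$
The two left sides are negatives of each other, so both vanish. Define $v_i\in U_i$ by $x(i,1)=s_{v_i}$. Then $s_{v_i}+s_{v_j}=s_u+s_v$ for some edge $uv$ of $G$, and Observation 7 gives $v_iv_j\in E(G)$.

The number of classes lies between $3\ell$ and $9\ell$. Lemmas 10 and 6 give an equivalent election with $k_a=\Theta(\ell)$ and $g(\ell)\nu^{O(1)}$ voters, for a computable $g$. Both claims follow from Theorem 17. ∎

With a fourth candidate, two restorations suffice. We use the following problem, which is W[1]-hard parameterized by $\kappa$ [6, Chapter 14].

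**Definition 19 (Grid Tiling with $\le$).** Given nonempty sets $S_{ij}\subseteq[\nu]^2$ for $i,j\in[\kappa]$, can one choose $(x_{ij},y_{ij})\in S_{ij}$ so that $x_{ij}\le x_{i+1,j}$ and $y_{ij}\le y_{i,j+1}$ whenever the indices are in range?

**Theorem 20.** *For every fixed $m\ge4$ and $k_d=2$, Optimal Attack in unary is W[1]-hard parameterized by $k_a$.*

*Proof.* We construct an instance of 2-Class Selection in dimension 3. Put $\Lambda=5\nu^2$ and $P(i,j)=(2i+j,\ j-i,\ -i-2j)$. For each cell $(i,j)$ and each $\varepsilon=\pm1$, create a class with the vectors
$$\varepsilon\big(\Lambda P(i,j)+(x,\ \nu y,\ -x-\nu y)\big),\qquad (x,y)\in S_{ij}.$$
Set $T=0$ and $\theta=\mathbf 1-\Lambda(2,1,0)$.

Two vectors from classes $(i,j,\varepsilon)$ and $(i',j',\varepsilon')$ conflict exactly when $\Lambda L+\rho\ge\mathbf 1$. Here
$$L=(2,1,0)+\varepsilon P(i,j)+\varepsilon'P(i',j'),$$
and $\rho$ collects the terms that depend on the chosen pairs, so $\|\rho\|\le4\nu^2$. The inequality holds in every coordinate where $L$ is positive and fails in every coordinate where $L$ is negative.

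If both signs are positive, then $L_3<0$. If both are negative, then $L_1<0$. So consider a positive vector for the pair $(x,y)$ in cell $(i,j)$ and a negative vector for $(x',y')$ in cell $(i+s,j+t)$. In this case
$$L=(2-2s-t,\ 1+s-t,\ s+2t).$$
If $L\ge0$, then $3s+2=2L_2+L_3\ge0$ and $3t+2=L_1+2L_3\ge0$, so $s,t\ge0$. Together with $L_1,L_2\ge0$, this leaves three possibilities.

| $(s,t)$ | $L$ | The vectors conflict exactly when |
|---|---|---|
| $(0,0)$ | $(2,1,0)$ | $x'+\nu y'>x+\nu y$ |
| $(1,0)$ | $(0,2,1)$ | $x>x'$ |
| $(0,1)$ | $(1,0,2)$ | $y>y'$ |

In the forward direction, take a tiling and select its pair in both classes of each cell. The total is zero, and the table shows that there is no conflict.

In the other direction, take a solution. By the first row of the table, each cell contributes a nonpositive amount $(x'+\nu y')-(x+\nu y)$ to the third coordinate of the total. The total is zero, so every contribution is zero. As $x,x'\in[\nu]$, the two classes of each cell select the same pair. The other two rows show that these pairs form a tiling.

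There are $2\kappa^2$ classes, so Lemmas 10 and 6 complete a parameterized reduction. ∎

## 5 The Polynomial Time Algorithms

We now solve the remaining cases of Table 1. We first describe by linear inequalities the deletions that keep the outcome. Call an instance *regular* if the rule is a scoring rule, or if it is the Condorcet rule and the election has a Condorcet winner.

**Lemma 21.** *For a regular instance, one can compute in polynomial time an integer linear map $f$ from tallies to $\mathbb Z^g$ and a vector $\beta\in\mathbb Z^g$ such that deleting a set $S$ of groups keeps the outcome exactly when $f(S)\le\beta$. Here $g\le2m-2$, and $g=2$ if $m=3$. All coefficients are polynomially bounded in the number of voters.*

*Proof.* Scale the scores to integers, let $p$ be a winner, and put $L=a([n])$. The outcome is kept exactly when $a_j(S)\le L_j-1$ for each loser $q_j$ and $a_j(S)=0$ for each co-winner $q_j$. This gives at most $2m-2$ inequalities. If $m=3$ and the winner is unique, it gives two.

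For ties with $m=3$, let $K=1+2\sum_i\|a(i)\|$. If $q_1$ is the only co-winner, use the two inequalities $a_2(S)\pm Ka_1(S)\le L_2-1$; the case of $q_2$ is symmetric. If all three candidates tie, use $\pm(a_2(S)+Ka_1(S))\le0$. In both cases the size of $K$ forces $a_1(S)=0$, and the inequalities then reduce to the required condition on $a_2(S)$. ∎

**Theorem 22.** *Optimal Attack in unary is in P for every fixed $m$ if $k_d\le1$. It is also in P for regular instances with $m=3$ and $k_d=2$.*

*Proof.* For each of the polynomially many tallies $A$ of sets of groups, we search for a successful attack with tally $A$. Skip $A$ if deleting these votes keeps the outcome. Discard every group whose tally is not at most $A$. If $k_d\ge1$, also discard every group whose restoration alone would bring back the outcome. This test depends only on the group and on $A$.

If $k_d\le1$, it remains to find at most $k_a$ undiscarded groups with tally $A$. Observation 3 does this.

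Now let $m=3$ and $k_d=2$, and take $f$ and $\beta$ from Lemma 21. Put $c(i)=2f(i)-f(A)+\beta\in\mathbb Z^2$. Two attacked groups $i\ne i'$ foil the attack exactly when $c(i)+c(i')\ge0$; we then say that they *clash*. We must also avoid all clashing pairs.

Partition the undiscarded groups into $S_{++},S_{+-},S_{-+},S_{--}$ by the signs of the two coordinates of $c$, counting zero as positive. Any two members of $S_{++}$ clash. We therefore try every choice of at most one of them. We discard the other members of $S_{++}$ and all groups that clash with the chosen one.

Two groups that are negative in the same coordinate do not clash. So every remaining clash is between some $i\in S_{+-}$ and some $i'\in S_{-+}$. Such a pair clashes exactly when
$$|c_1(i')|\le|c_1(i)|\quad\text{and}\quad|c_2(i')|\ge|c_2(i)|.$$
Sort the remaining groups by increasing $|c_1|$, placing members of $S_{-+}$ first among ties. The first condition now says that $i'$ precedes $i$.

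Scan this order by dynamic programming, starting from the choice made in $S_{++}$. A state records the number of selected groups, their tally, and the largest $|c_2|$ among the selected members of $S_{-+}$, or $-1$ if there is none. A member of $S_{+-}$ may be selected exactly when its $|c_2|$ exceeds the recorded value. All other groups may always be selected.

This generates exactly the states of the selections without a clash, and there are polynomially many states. We accept if some final state has tally $A$ and at most $k_a$ groups. ∎

Theorems 8, 11, 18, 20, and 22 together give our main result.

**Corollary 23 (Dichotomy).** *Fix $m\ge3$ and $k_d\ge0$. On regular instances in unary, Optimal Attack is in P if $k_d\le1$ or $(m,k_d)=(3,2)$. In every other case it is W[1]-hard parameterized by $k_a$. Each of these other cases is NP-complete, with the possible exception of $(m,k_d)=(4,2)$.*

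Optimal Defense has no such threshold on regular instances. The proof uses the threshold enumeration technique of Bertsimas and Sim [3].

**Theorem 24.** *On regular instances in unary, Optimal Defense is in P for every fixed $m$, with $k_a$ and $k_d$ in the input. On regular three-candidate instances in binary, one can compute in polynomial time a defense that withstands all attacks on at most $k_a$ groups and is at most one group larger than the smallest such defense.*

*Proof.* Take $f$, $\beta$, and $g$ from Lemma 21, and write $x^+=\max(x,0)$. For every defense $D$ and coordinate $j$,
$$\max_{S\subseteq[n]\setminus D,\ |S|\le k_a}f_j(S)=\min_{\tau\ge0}\Big(k_a\tau+\sum_{i\notin D}(f_j(i)-\tau)^+\Big).$$
Indeed, every $\tau\ge0$ gives an upper bound on the left side. If at most $k_a$ undefended groups have positive $f_j$, equality holds at $\tau=0$. Otherwise it holds when $\tau$ is the $(k_a+1)$-st largest value of $f_j$ among them.

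Enumerate the at most $(n+1)^g$ tuples with $\tau_j\in\{0\}\cup\{f_j(i)^+:i\in[n]\}$, and put $c_j(i)=(f_j(i)-\tau_j)^+$. By the identity above, $D$ withstands all attacks exactly when, for some tuple,
$$c_j(D)\ge k_a\tau_j+c_j([n])-\beta_j\qquad\text{for all } j\in[g]. \tag{2}$$
In unary there are polynomially many pairs $(|D|,c(D))$. Dynamic programming lists them, which proves the first claim.

For three candidates we have $g=2$. For each tuple, minimize $|D|$ subject to (2) as a linear program over $[0,1]^n$, skipping infeasible programs. An optimal vertex has at most two fractional coordinates. Rounding them up preserves (2), because all $c_j(i)$ are nonnegative, and it increases the objective by less than 2.

For a tuple certifying a smallest defense, the value of the program is at most the size of that defense. The smallest rounded solution therefore exceeds this size by at most one. ∎

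The additional group cannot be avoided unless P = NP, by the three-candidate hardness results of [7].

## 6 Conclusion

Optimal Attack is intractable with three candidates, explicitly listed ballots, and a defender who restores only three groups. On regular instances in unary, we determined for every fixed $m\ge3$ and $k_d$ whether the problem is in P, assuming FPT ≠ W[1]. Optimal Defense is in P on all these instances, so the order of play decides the complexity.

Two questions remain open. For $(m,k_d)=(4,2)$ we proved W[1]-hardness but not NP-hardness in unary, because our reduction uses a number of voters exponential in the parameter. We also did not settle the unary case $(3,2)$ for the Condorcet rule on elections without a Condorcet winner.
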